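# Band-to-band reduction without bulge chasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel symmetric eigensolvers narrow the band of a matrix by chasing bulges to its end. For order $n$ and band-width $b$, this takes about $n^2b$ operations and a long pipeline, although the input and output have only $O(nb)$ entries. We give a randomized algorithm that solves the same problem without chasing. Given a real symmetric matrix and a target band-width $h\le b$ that divides $n$, it computes an orthogonally similar matrix of band-width $h$, with the first $h$ columns of the transformation prescribed. The normwise backward error is at most $\epsilon$ with probability at least $1-\epsilon$, and the transformation is not formed. Up to factors polylogarithmic in $n/\epsilon$, which include the cost of extended precision, the algorithm costs as much as $n/b$ independent products of $b\times b$ matrices. Given sufficient memory, it takes polylogarithmically many supersteps on up to $n$ processors. The main tool is a theorem on block Lanczos polynomials: after a small random perturbation of the input, each is a scalar polynomial times a matrix with a quasi-polynomial condition number.

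## I. Introduction

Successive band reduction [2], [3] lowers the band-width of a symmetric matrix by orthogonal similarity. Every elimination creates a bulge outside the band, which is then chased to the end of the matrix. Solomonik, Ballard, Demmel, and Hoefler [1] give a band-to-band reduction that is parallel both within each bulge and along a pipeline of bulges. To halve the band-width $b$ of an $n\times n$ matrix, it performs $\Theta(n^2b)$ operations in $\Theta(n/b)$ pipeline phases. The product of its communication and synchronization bounds is $n^2$, up to a logarithm, however narrow the band. The same product appears in the analysis of [4].

We ask whether these costs belong to the problem or only to the method. The problem needs a precise statement, since a diagonal matrix of eigenvalues is also a thinner band. Bulge chasing to band-width $h$ leaves the first $h$ coordinates fixed. By the implicit Q theorem, this generically determines the output up to signs: it is the block Lanczos matrix. So, given $A$ and an $n\times h$ matrix $V$ with orthonormal columns, we seek a symmetric $B$ of band-width $h$ such that
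$$\|Q^TAQ-B\|\le\epsilon\|A\|\quad\text{for some orthogonal } Q=[\,V,\ *\,].\tag{I.1}$$
The reduction in [1] is the case where $V$ consists of the first $h$ coordinate vectors. For diagonal $A$, (I.1) is the inverse eigenvalue problem for band matrices, whose solution gives the recurrence coefficients of discrete matrix orthogonal polynomials [5].

For $h\le b$ dividing $n$, we solve (I.1) with high probability in polylogarithmically many rounds, each costing at most $n/b$ independent $b\times b$ matrix products (Theorem IV.6). Up to factors polylogarithmic in $n/\epsilon$, the whole reduction costs no more than one pipeline phase of [1]. Computation, communication, and synchronization all fall by a factor of at least $n/b$, with the same memory.

To our knowledge, all published stable algorithms for (I.1) are at least quadratic in $n$. This includes the rotation methods for the inverse problem [6], [7] and bulge chasing with fast matrix multiplication [8]. Algebraic algorithms for matrix Padé approximation [9] use nearly linearly many operations, but come with no comparable bound on precision. Ballew and Trogdon [10] compute scalar recurrence coefficients in linear time for a class of analytic weights. The forward problem, diagonalizing a band matrix, has a nearly linear sequential solution [11]–[13].

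Our algorithm first diagonalizes $A$ and then builds $B$ by repeated bisection. The difficulty is that Lanczos polynomials range over exponentially many scales. For $h=1$, their size is described by a constrained equilibrium problem, as Rakhmanov [14] and Kuijlaars [15] showed asymptotically. For $h>1$, different directions can grow at different exponential rates, and no scalar rescaling can compensate. We prove that a small random perturbation removes this possibility, for every block size and every degree (Theorem IV.3). Each bisection then becomes a structured least squares problem that needs only polylogarithmic precision.

## II. Theoretical Cost Model

We use the BSP model with the parameters of [1]. There are $p$ processors, an operation takes time $\gamma$, sending or receiving a word takes time $\beta$, and a superstep takes time $\alpha$. As in [1], moving a word between memory and a cache of size $H$ is assumed to cost at most $\min(\beta,\gamma\sqrt H)$. Cache traffic is then absorbed by the terms we state.

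Let $L=\lceil\log_2(n/\epsilon)\rceil$, and let $\tilde O$ hide factors $L^{O(1)}$. We use fixed-point numbers of $L^{O(1)}$ bits, so simulating them with machine words does not change an $\tilde O$ bound. Inputs and random reals are read to this precision. Matrix norms are spectral unless marked otherwise.

A computation *has shape* $(N,r)$, where $r=O(N)$, if it consists of $\tilde O(1)$ rounds, each of which is either

- $\lceil N/r\rceil$ independent products of $r\times r$ matrices, or
- a sort, a segmented prefix sum, or an entrywise scalar operation on $Nr$ numbers.

Independent computations of shapes $(N_i,r)$ together have shape $(\sum N_i,r)$. For $h\le b$, shape $(n,h)$ is a case of shape $(n,b)$, since small products can be packed block diagonally.

**Lemma II.1.** *Let $p\le n$, $\hat p=\max(1,pb/n)$, and $\delta\in[1/2,2/3]$. A computation of shape $(n,b)$ can be done with $\tilde O(\frac{nb}{p}\hat p^{\,2\delta-1})$ memory per processor in BSP time*
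$$\tilde O\Big(\gamma\cdot\frac{nb^2}{p}+\beta\cdot\frac{nb}{p}\,\hat p^{\,1-\delta}+\alpha\cdot\hat p^{\,2-3\delta}\Big).\tag{II.1}$$

*Proof.* By [1, Lemma III.2], for any $v\ge1$, $\hat p$ processors multiply two $b\times b$ matrices in time $O(\gamma b^3/\hat p+\beta v^{1/3}b^2/\hat p^{2/3}+\alpha v\log\hat p)$, using $O(b^2/\hat p+b^2/(v\hat p)^{2/3})$ memory. Take $v=\hat p^{\,2-3\delta}$. If $\hat p=1$, give each processor $O(n/(bp))$ whole products. Prefix sums and blocked bitonic sorting take $\tilde O(1)$ supersteps and $\tilde O(nb/p)$ operations and words per processor. ∎

Rounding is controlled by the following observation. Consider a straight-line computation of depth $\tilde O(1)$ that uses arithmetic, square roots, exponentials, and logarithms. Suppose that all values have modulus at most $2^{\tilde O(1)}$, and that all divisors and arguments of roots and logarithms have modulus at least $2^{-\tilde O(1)}$. Each layer then amplifies small errors by at most $2^{\tilde O(1)}$, so $\tilde O(1)$ bits suffice for any prescribed accuracy $2^{-\tilde O(1)}$. Discrete choices are justified where they occur.

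## III. Building Blocks

This section adapts known techniques so that they have the required shape. Throughout it, $L\le\ell\le L^{O(1)}$ and dimensions are $O(n)$. Inputs are treated as exact and have norm at most $2^{O(\ell)}$. Results are delivered to within $2^{-\ell}$, and randomized routines fail with probability at most $2^{-\ell}$. We use the fact that an $s\times s$ standard Gaussian matrix has a singular value below $t$ with probability $O(t\sqrt s)$ [16].

### A. Dense Matrices

**Lemma III.1.** *The following computations on an $r\times r$ matrix $M$ have shape $(r,r)$.*

*(a) The inverse, polar factor, and QR factorization, if $\sigma_{\min}(M)\ge2^{-O(\ell)}$.*

*(b) For real symmetric $M$, an orthogonal $U$ and a diagonal $\Lambda$ with $\|U^TMU-\Lambda\|\le2^{-\ell}$.*

*Proof.* (a) Starting from small multiples of $M^*$ and $M$, the Newton–Schulz iterations $X\gets X(2I-MX)$ and $X\gets X(3I-X^*X)/2$ give the inverse and the polar factor in $O(\ell)$ steps. For QR, compute the Cholesky factor of $M^*M$. To do so, form the Schur complement of its leading half by inversion, recurse on both halves concurrently, and recover the off-diagonal block by another inversion.

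(b) We use spectral bisection [17], [18]. Randomly shift a dyadic grid of finest mesh $2^{-\ell}$, so that with high probability no eigenvalue is within $2^{-O(\ell)}$ of a grid point. For a midpoint $c$, the polar factor of $M-cI$ gives two spectral projectors. Rounding their traces gives their ranks. Multiply each projector by a Gaussian matrix with that many columns. The polar factor of the product is an orthonormal basis of its range. Recurse on the two compressions of $M$, treating each level as one block diagonal matrix. After $O(\ell)$ levels, each block is within $2^{-\ell}$ of a multiple of the identity. ∎

Part (b) also gives inverse square roots of positive definite matrices with eigenvalues at least $2^{-O(\ell)}$.

### B. Cauchy Matrices

The next two lemmas use multipole expansions [19] and the hierarchical Woodbury solver of [20].

**Lemma III.2.** *Let $\Lambda$ be real diagonal, let $X,Y$ be $N\times r$, and let $\kappa(t)$ be $1/t$ or $\log t$. Evaluating $X^T\kappa(z-\Lambda)Y$ at $\tilde O(N/r)$ points $z$ has shape $(N,r)$. Terms with $\lambda_i=z$ are omitted, and all other terms must have $|z-\lambda_i|\ge2^{-O(\ell)}$.*

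*Proof.* For each $z$, cover the relevant $\lambda_i$ by the maximal dyadic intervals whose center $c$ and length $t$ satisfy $|z-c|\ge t$. There are at most four on each of $O(\ell)$ levels. On each interval, the Taylor series of $\kappa(z-\lambda)$ about $c$ converges with ratio at most $1/2$. It therefore suffices to compute $O(\ell)$ moments $X^T((\Lambda-c)/t)^jY$, restricted to the rows in that interval. The intervals requested on one level are disjoint and number $\tilde O(N/r)$. Their moments thus take $\tilde O(N/r)$ products. ∎

**Lemma III.3.** *Let $\xi_1,\dots,\xi_d$ be real, with gaps at least $2^{-O(\ell)}$. Apart from $O(1)$ arbitrary block rows and columns, let $M$ have blocks $Y_aZ_j/(z_a-\xi_j)$. All blocks and factors have dimensions $O(r)$. Assume that each $\operatorname{Re}z_a$ is one of the $\xi_j$, each occurring $O(1)$ times, and that $|\operatorname{Im}z_a|\ge2^{-O(\ell)}$. If $M^*M\succeq2^{-O(\ell)}I$, then solving $r$ least squares problems with $M$ has shape $(dr,r)$.*

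*Proof.* For a sufficiently small $\tau=2^{-O(\ell)}$, solve
$$\begin{bmatrix}\tau I&-M^*\\ M&\tau I\end{bmatrix}\begin{bmatrix}x\\ x'\end{bmatrix}=\begin{bmatrix}0\\ y\end{bmatrix},$$
which gives $x=(M^*M+\tau^2I)^{-1}M^*y$. Every principal submatrix of this system has an inverse of norm at most $1/\tau$.

Order the indices by their nodes and halve recursively. At each cut, group the $\xi_j$ by dyadic distance from the cut and expand $1/(z_a-\xi_j)$ about the group centers. This approximates the off-diagonal blocks to within $\tau^3$ by explicit factors of rank $\tilde O(r)$. The exceptional rows and columns add $O(r)$ to the rank.

Each vertex of the recursion now carries a matrix $D+XY^*$, where $D$ is the direct sum of its children. From the leaves upward, use the Woodbury formula to apply its inverse to the right-hand sides and to the left factors of all its ancestors, restricted to its rows. Lemma III.1 applies to the inner inverse, because $(I+Y^*D^{-1}X)^{-1}=I-Y^*(D+XY^*)^{-1}X$ has norm $2^{O(\ell)}$. ∎

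### C. Band-to-Diagonal Reduction

Divide-and-conquer eigensolvers [11]–[13] handle a rank-$r$ update as $r$ successive rank-one updates. To avoid this sequential chain, we use rational filters with random probes, in the manner of [21].

**Lemma III.4.** *Let $M=\Lambda+Z\Theta Z^T$ be real symmetric, with $\Lambda$ diagonal and $Z$ of size $N\times r$. A computation of shape $(N,r)$ gives a diagonal $\Lambda'$ and the product $U^TZ$, for some orthogonal $U$ with $\|U^TMU-\Lambda'\|\le2^{-\ell}$.*

*Proof.* Sort $\Lambda$ and perturb it negligibly so that its gaps are at least $2^{-O(\ell)}$. Cut the real line at a random point of every $r$th gap. With high probability, no cut is within $2^{-O(\ell)}$ of the spectrum of $M$. By interlacing, each slice contains at most $3r$ eigenvalues of $M$.

Let $\Gamma$ be an $N\times3r$ Gaussian matrix, put $Y=[Z,\Gamma]$, and pad $\Theta$ with zeros. Lemma III.2 evaluates $G_0=Y^T(z-\Lambda)^{-1}Y$, and
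$$G:=Y^T(z-M)^{-1}Y=(I-G_0\Theta)^{-1}G_0.$$
The inverse equals $I+G\Theta$, so it has norm $2^{O(\ell)}$ when $|\operatorname{Im}z|\ge2^{-O(\ell)}$. Apply the trapezoidal rule to
$$\operatorname{sign}x=\frac2\pi\int_{\mathbb R}\frac{xe^s}{x^2+e^{2s}}\,ds.$$
The integrand is a shifted hyperbolic secant, so step $\Theta(1/\ell)$ and range $|s|=O(\ell)$ suffice. This expresses the spectral projector $\Pi$ of each slice through $O(\ell^2)$ resolvents. We obtain $Y^T\Pi Y$, and also $Y^TM\Pi Y$, since $Y^TM(z-M)^{-1}Y=zG-Y^TY$.

Let $s$ be the rank of $\Pi$, and let $\Gamma_s$ be the first $s$ columns of $\Gamma$. With high probability, $K=\Gamma_s^T\Pi\Gamma_s\succeq2^{-O(\ell)}I$. Hence $s$ can be read from the eigenvalues of $\Gamma^T\Pi\Gamma$. The matrix $X=\Pi\Gamma_sK^{-1/2}$ is an orthonormal basis for the slice, and both $X^TMX$ and $X^TZ$ follow from the quantities already computed. Finish by diagonalizing $X^TMX$. ∎

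**Lemma III.5.** *For $A,V$ as in (I.1), with $\|A\|\le1$ and $h\le b$, a computation of shape $(n,b)$ gives a diagonal $\Lambda_0$ and a matrix $W_0$ with $\|U^TAU-\Lambda_0\|\le2^{-\ell}$ and $\|U^TV-W_0\|\le2^{-\ell}$, for some orthogonal $U$.*

*Proof.* Halve $A$ recursively into diagonal blocks of order $\Theta(b)$, and diagonalize these. For each block of the recursion, keep its eigenvalues. Also keep the coordinates, in its eigenbasis, of its first and last $b$ unit vectors and of its part of $V$. Merging two blocks is an instance of Lemma III.4 with $r\le6b$. Errors grow by a constant factor per level, which $O(\log n)$ extra bits absorb. ∎

## IV. Band-to-Band Reduction

Scale $A$ so that $\|A\|_F=1/2$. Put $m=n/h$, $g=2^{-cL}$ for a large integer constant $c$, and $\rho=g^7$. Apply Lemma III.5 with accuracy $g$, sort the eigenvalues $\lambda_i^0$, and set
$$\lambda_i=\lambda_i^0+(2i+t_i)g,\qquad \hat W=W_0+g\Gamma,\qquad W=\hat W(\hat W^T\hat W)^{-1/2}.\tag{IV.1}$$
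The $t_i$ are uniform in $[0,1]$ and $\Gamma$ is standard Gaussian, all independent. The $\lambda_i$ lie in $[-1,1]$ and have gaps at least $g$. Except with probability $O(n^2g)$, we have $\|\Gamma\|\le g^{-1/2}$, and every row $w_i^T$ of $W$ has norm at least $g^2/2$.

Almost surely, any $kh$ of the functionals $f\mapsto\hat w_i^Tf(\lambda_i)$ are independent on vector polynomials of degree less than $k$. Indeed, their determinant is a polynomial in $\hat W$, and it is nonzero when each unit vector occurs $k$ times among these rows. Thus block Lanczos does not break down. It defines a block tridiagonal $T=Q_0^T\Lambda Q_0$, where $Q_0=[W,*]$ is orthogonal. Our task is to compute $T$, up to orthogonal changes of basis within blocks $2,\dots,m$.

We write $a\lesssim a'$ for $a\le2^{L^{O(1)}}a'$, with an exponent independent of the working precision. For a matrix $X$, the notation $X\asymp a$ means that every singular value $s$ satisfies $a\lesssim s\lesssim a$. Functions are compared on
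$$\mathcal D=\{z:\rho\le\operatorname{dist}(z,[-1,1])\le2\}.$$

We need some standard identities. Let $J$ be a contiguous principal submatrix of $T$, with blocks numbered $1,\dots,d$. Let $E_j$ select block $j$, and put $C_j=J_{j+1,j}$ and $C_d=I$. Write $G=(z-J)^{-1}$, and $G^I$ for the resolvent of the submatrix on an interval $I$ of blocks. Every diagonal block of such a resolvent is $\asymp1$, since its inverse is a Schur complement of norm $O(1/\rho)$.

The Lanczos polynomials are defined by $P_0=0$, $P_1=I$, and
$$zP_j=P_{j-1}C_{j-1}^T+P_jJ_{jj}+P_{j+1}C_j.$$
Let $\tilde P_j$ be their analogues started from $\tilde P_d=I$ at the other end. The recurrence gives
$$[P_1,\dots,P_k]\,(z-J_{[1,k]})=P_{k+1}C_kE_k^T,\qquad P_j=P_{k+1}C_kG^{[1,k]}_{kj}\quad(j\le k),\tag{IV.2}$$
$$G_{kj}=G_{k1}P_j\quad(j\le k),\qquad G_{kj}=G_{kd}\tilde P_j\quad(j\ge k).\tag{IV.3}$$
If $P_j=\sum_\nu z^\nu P_{j\nu}$, then $E_j=\sum_\nu J^\nu E_1P_{j\nu}$. Consequently
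$$N_j=G_{11}P_j-G_{1j},\qquad \tilde N_j=G_{dd}\tilde P_j-G_{dj}\tag{IV.4}$$
are polynomials, of degrees lower than those of $P_j$ and $\tilde P_j$.

### A. Ordering the Nodes

We first construct the scalar polynomials that will set the scale of the computation. For masses $x_i\in[0,2]$, define
$$\psi^x(z)=\sum_ix_i\log\max(|z-\lambda_i|,\rho).$$
This is the logarithmic potential of masses spread on circles of radius $\rho$. It varies by $O(1)$ on each of the corresponding discs. We use two properties.

**(P1)** Up to $O(1)$, the minimum of $\psi^x$ is attained at a node in the support of $x$. If $x$ and $x'$ have equal total mass, the same holds for the maximum of $\psi^{x'}-\psi^x$. Both statements follow from the maximum principle.

**(P2)** If $x-x'$ has sum zero and partial sums of modulus at most one, then $|\psi^x-\psi^{x'}|=O(L)$ for $|z|\le3$. This follows by summation by parts, since the kernel has variation $O(L)$ in $i$.

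For a set $S$ of nodes, let $\psi_S$ be the potential of unit masses on $S$. Let $c_S=\min_{\xi\in S}\psi_S(\xi)$, with $c_\emptyset=0$, and put
$$\varphi_S=\psi_S-c_S,\qquad \omega_S(z)=e^{-c_S}\prod_{\xi\in S}(z-\xi).$$
Then $\varphi_S\ge-O(1)$ everywhere, and $|\omega_S|=e^{\varphi_S}$ on $\mathcal D$.

**Lemma IV.1.** *Given $d$ of the nodes and $1\le k<d$, a computation of shape $(d,1)$ selects a subset $S$ of size $k$ such that $\varphi_S=O(L)$ at the other $d-k$ nodes.*

*Proof.* Call the nodes $\xi_1<\dots<\xi_d$, and put $K_{ij}=\log\big(4/\max(|\xi_i-\xi_j|,\rho)\big)$. We minimize $x^TKx$ over $\mathcal X=\{x\in[0,1]^d:\sum x_i=k\}$ and round the minimizer $x^*$. This is a discrete form of the problem in [14], [15].

*A preconditioner.* Map the nodes into $[0,1)$ by $\xi\mapsto(\xi+1)/4$, and put $g'=g/4$. Let $x(\Delta)$ be the mass in an interval $\Delta$. Define $x^TDx=\sum_\Delta x(\Delta)^2$, summed over dyadic $\Delta\subseteq[0,1)$ of length at least $g'$. We claim that, for absolute constants $c_1,c_2>0$,
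$$c_1L^{-3}D\preceq K\preceq c_2LD.$$
Let $F(a)=x((-\infty,a))$ and $\mathcal E(t)=t^{-1}\int(F(a+t)-F(a))^2\,da$. The form $\mathcal E(t)$ has kernel $(1-s/t)_+$ at distance $s$, so direct integration gives
$$x^TKx=\mathcal E(1)+\int_{e\rho/4}^1\mathcal E(t)\,\frac{dt}t.$$
For $t\le g'$, we have $\mathcal E(t)=\|x\|^2$.

For dyadic $t\ge g'$, let $F_t(a)=F(t\lfloor a/t\rfloor)$. Telescoping over the finer grids gives $\|F-F_t\|_{L^2}^2=O(t)\,x^TDx$. Shifting $F_t$ by at most $t$ changes it by the same order. Hence $\mathcal E=O(x^TDx)$ on $(0,1]$, which proves the upper bound.

For the lower bound, average $t\mathcal E(t)\le2s\mathcal E(s)+2(t-s)\mathcal E(t-s)$ over $s\in[t/3,2t/3]$. This gives $\mathcal E(t)=O(x^TKx)$ on $[g',1]$. Let $\bar F_t(a)$ be the mean of $F$ on $[a,a+t]$. Then
$$2\big(\bar F_{2t}(a)-\bar F_t(a)\big)=\bar F_t(a+t)-\bar F_t(a).$$
By Cauchy–Schwarz, the squares of this quantity over $a\in t\mathbb Z$ sum to at most $\mathcal E(t)$. The squares of $\bar F_{g'}-F$ over $g'\mathbb Z$ sum to at most $\mathcal E(g')$. Telescoping bounds each level of $x^TDx$ by $O(L^2)\,x^TKx$, which proves the claim.

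*The iteration.* Replace $x$ by the projection onto $\mathcal X$, in the $D$-norm, of $x-(c_2LD)^{-1}Kx$. This map fixes $x^*$ and contracts by a factor $1-\Omega(L^{-4})$. So $O(L^5)$ steps give $\|x-x^*\|_\infty\le1/(8d)$. Each step minimizes $\frac12y^TDy-f^Ty$ over $\mathcal X$, where $f=Dx-Kx/(c_2L)$ is obtained using Lemma III.2.

To solve this subproblem, define functions on the tree of nonempty dyadic intervals. At the leaf of node $i$, let $R(t)$ be $t+f_i$ clipped to $[0,1]$. At any other $\Delta$, let $R_\Delta(t)$ be the solution $\mu$ of $\mu=\Sigma(t-\mu)$, where $\Sigma$ is the sum of the children's functions. Choose $t$ with $R_{[0,1)}(t)=k$, and let each interval that receives $t$ pass $t-R_\Delta(t)$ to its children. The leaf values then satisfy the optimality conditions.

Each $R_\Delta$ is nondecreasing, 1-Lipschitz, and piecewise linear, with at most two breakpoints per node. Its graph is a shear of the graph of $\Sigma$, so a level is processed by sorting and prefix sums. The passage from $\Sigma$ to $R_\Delta$ does not increase uniform errors, so vertices may be rounded at each level. Every $y_i$ is nondecreasing in the root value $t$. An error in $R_{[0,1)}(t)=k$ therefore moves $y$ by only that amount in the 1-norm.

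*Rounding.* Snap the entries of $x$ within $1/(8d)$ of $0$ or $1$ to those values. Round the partial sums to the nearest integers, with ties upward, and take differences. The result is the indicator of a set $S$ of size $k$. It agrees with $x^*$ wherever $x_i^*\in\{0,1\}$, and its partial sums differ from those of $x^*$ by at most $3/4$. For $i\notin S$ and $j\in S$, we thus have $x_i^*<1$ and $x_j^*>0$. Optimality gives $\psi^{x^*}(\xi_i)\le\psi^{x^*}(\xi_j)$, and (P2) completes the proof. ∎

Applying this lemma recursively produces a parallel substitute for Leja ordering [22]. From now on, an interval $I$ of indices also denotes the corresponding set of nodes.

**Lemma IV.2.** *A computation of shape $(m,1)$ orders $\lambda_h,\lambda_{2h},\dots,\lambda_{mh}$ as $\xi_1,\dots,\xi_m$ so that $\varphi_I(\xi_j)=O(L^3)$ for every interval $I$ and every $j>\max I$. For adjacent intervals, $|\omega_{I\cup I'}|\asymp|\omega_I\omega_{I'}|$.*

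*Proof.* Select half of the nodes by Lemma IV.1, place them first, and order both halves recursively.

For disjoint nonempty sets $S,S'$, the function $\varphi_S+\varphi_{S'}-\varphi_{S\cup S'}$ is constant. Evaluating it at the nodes that define $c_{S\cup S'}$ and $c_{S'}$ gives
$$-O(1)\le\varphi_S+\varphi_{S'}-\varphi_{S\cup S'}\le\max_{S'}\varphi_S.\tag{IV.5}$$
Hence, in the recursion tree, the function $\varphi$ of a child exceeds that of its parent by at most $O(L)$.

Let $I$ be a tree interval and let $j>\max I$. Either $I$ or one of its ancestors has $\xi_j$ in its right sibling. It follows that $\varphi_I(\xi_j)=O(L^2)$. A general interval is a union of $O(L)$ tree intervals, so the left inequality in (IV.5) gives the first claim. The second follows from the first and (IV.5). ∎

### B. Growth of the Lanczos Polynomials

We now show that these scalar polynomials describe every singular value of the block quantities, even though they do not depend on $W$.

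**Theorem IV.3.** *Except with probability $O(n^2g)$ over the perturbation (IV.1), all subdiagonal blocks of $T$ satisfy $C_k\asymp1$, and for every interval $I=[s,t]$,*
$$\omega_I(z)\,G^I_{ts}(z)\asymp1\qquad(z\in\mathcal D\cup\{\infty\}).$$

*Proof.* Take $J=T$. Block $j$ of the $i$th unit eigenvector of $T$ is $u_{ij}=P_j(\lambda_i)^Tw_i$. Put $\tau_{ik}=\sum_{j\le k}\|u_{ij}\|^2$.

*Step 1: bounds near one node.* We show that, for $|z-\lambda_i|\le\rho$,
$$\sqrt{1-\tau_{ik}}\,\|P_k(z)\|\lesssim1\quad(k<m),\qquad\Big\|\sum_{j\le k}P_j(z)u_{ij}\Big\|\lesssim1\quad(k\le m).\tag{IV.6}$$
We leave out one row, as is usual in smoothed analysis [16]. In this step we take the polynomials relative to $\hat W$. This multiplies them on the left by a constant matrix with singular values in $[1/2,2]$.

Fix $i$ and $k<m$. Let the columns of $\Phi(z)$ be an orthonormal basis of the real vector polynomials of degree less than $k$, for the squared norm $\sum_{l\ne i}(\hat w_l^Tf(\lambda_l))^2$. Then $\Phi$ is independent of $(\lambda_i,\hat w_i)$.

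The nonzero entries of $\Phi$ have at most $n^2$ roots in total. Except with probability $2n^3\rho/g$, none is within $n\rho$ of $\lambda_i$. In that case $\|\Phi(z)\|_F\le e\|\Phi(\lambda_i)\|_F$. Put $a=\Phi(\lambda_i)^T\hat w_i$. The component of $\hat w_i$ along a top left singular vector of $\Phi(\lambda_i)$ is Gaussian with standard deviation $g$. So $\|a\|\ge g^2\|\Phi(\lambda_i)\|$, except with probability $g$. Together, these give $\|\Phi(z)\|\lesssim\|a\|$.

Restoring node $i$ changes the Gram matrix of $\Phi$ to $I+aa^T$. Hence
$$\sum_{j\le k}P_j(z)P_j(z')^*=\Phi(z)(I+aa^T)^{-1}\Phi(z')^*.$$
It follows that
$$1-\tau_{ik}=\frac1{1+\|a\|^2},\qquad\|P_k(z)\|\le\|\Phi(z)\|,\qquad\sum_{j\le k}P_j(z)u_{ij}=\frac{\Phi(z)a}{1+\|a\|^2}.$$
This proves (IV.6) for $k<m$.

For $k=m$, let the single column $\Phi$ span the polynomials of degree less than $m$ that are annihilated by the other $n-1$ functionals. Orthonormality of the eigenvectors shows that the sum in (IV.6) is $\Phi(z)/a$, where $a=\Phi(\lambda_i)^T\hat w_i$. The same two events bound it. A union bound over $i$ and $k$ finishes this step. The remaining steps are deterministic.

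*Step 2: the subdiagonal blocks.* Subtracting consecutive sums in (IV.6) gives $\|P_{k+1}(z)u_{i,k+1}\|\lesssim1$ at $z=\lambda_i+\mathrm i\rho$. By (IV.2), $C_k^{-1}=G^{[1,k]}_{k1}P_{k+1}$. Hence $\|C_k^{-1}u_{i,k+1}\|\lesssim1$ for every $i$. Since $\sum_iu_{i,k+1}u_{i,k+1}^T=I$ and $\|C_k\|\le1$, we get $C_k\asymp1$. By (IV.2) again, $P_{k+1}^{-1}P_k\asymp1$.

*Step 3: all directions grow alike.* For $k<m$, the polynomial $P_k$ has degree $k-1$, while $G_{k+1,1}=O(z^{-k-1})$ at infinity. Their Kronecker product therefore vanishes at infinity and equals the sum of its principal parts:
$$P_k(z)\otimes G_{k+1,1}(z)=\sum_i\frac{P_k(\lambda_i)\otimes u_{i,k+1}w_i^T}{z-\lambda_i}.$$
Since $\|u_{i,k+1}\|^2\le1-\tau_{ik}$, every numerator has norm $\lesssim1$ by (IV.6). Thus $\|P_k\|\,\|G_{k+1,1}\|\lesssim1$ on $\mathcal D$. By (IV.3), $G_{k+1,1}=G_{k+1,k+1}P_{k+1}^{-1}$. With Step 2, we conclude that $\|P_{k+1}\|\,\|P_{k+1}^{-1}\|\lesssim1$. In other words, $P_{k+1}\asymp|\det P_{k+1}|^{1/h}$.

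*Step 4: the common rate.* Fix $k<m$ and put $x_i=\tau_{ik}/h$. By (IV.2), $\det P_{k+1}$ is a constant multiple of $\det(z-T_{[1,k]})$. The function
$$\log\det(z-T_{[1,k]})-\sum_i\tau_{ik}\log(z-\lambda_i)$$
vanishes at infinity. Its derivative is the trace of the difference between $G^{[1,k]}$ and the leading submatrix of $G$. At distance $t$ from $[-1,1]$, this difference has rank at most $h$ and norm at most $\min(2/t,1/t^2)$. Integrating along an outward ray bounds the function by $O(hL)$ on $\mathcal D$. Hence $P_{k+1}\asymp e^\chi$, where $\chi=\psi^x-\text{const}$.

By (IV.2), $\|P_{k+1}^{-1}\|\le1/\rho$, so $\chi\ge-L^{O(1)}$ at every node. By (IV.6) and Step 2, $\chi\le L^{O(1)}$ at each node with $1-\tau_{ik}\ge1/n$. Call these nodes *free*.

Consider the masses $(1-\tau_{ik})/h$, whose total is $m-k\ge1$. Less than one unit of this mass lies on nodes that are not free. Move that part to a free node, and call the result $y$. Let $y'$ consist of unit masses on $\xi_{k+1},\dots,\xi_m$. By (P2), the masses $1/h$ on all the $\lambda_i$ and the unit masses on all the $\xi_j$ have potentials within $O(L)$ of each other. Therefore, for $|z|\le3$,
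$$\chi-\varphi_{[1,k]}=\psi^{y'}-\psi^y+\text{const}+O(L).$$
By (P1), up to $O(L)$, the left side attains its maximum at a free node. There it is at most $L^{O(1)}$. Likewise, it attains its minimum at some $\xi_j$ with $j>k$. There it is at least $-L^{O(1)}$, by Lemma IV.2. We conclude that
$$P_{k+1}\asymp|\omega_{[1,k]}|.$$
This extends to $k=m$ by Step 2 and Lemma IV.2, since $|\omega_{\{j\}}|\asymp1$.

*Step 5: arbitrary intervals.* The case $s=1$ is now immediate from (IV.2). For $s>1$, block elimination and (IV.2) give
$$G^I_{ts}\,C_{s-1}\,G^{[1,t]}_{s-1,s-1}=G^{[1,t]}_{t,s-1}=(P_{t+1}C_t)^{-1}P_{s-1}.$$
The claim on $\mathcal D$ follows from Lemma IV.2. Both $\omega_IG^I_{ts}$ and its inverse are analytic outside $[-1,1]$, including at infinity. The maximum principle extends the claim to that point. ∎

For the rest of the section, we assume the conclusion of this theorem and the bounds stated after (IV.1).

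### C. Splitting an Interval

The *sample points* of an interval $I$ are $z=2$ and the points $\xi_j\pm2\mathrm i\rho$ for $j\in I$. Consider a vector function
$$R(z)=a_0+\sum_{j\in I}\Big[a_j\frac{2\rho}{z-\xi_j}+a_j'\Big(\frac{2\rho}{z-\xi_j}\Big)^2\Big].\tag{IV.7}$$
Its sample values are $a_0$ and $a_0\mp\mathrm ia_j-a_j'$, up to $O(n\rho/g)$ times its largest coefficient. Hence its largest coefficient, its largest sample, and its maximum on $\mathcal D$ agree within a factor $O(n)$.

Let $J=T_I$, and renumber its blocks and nodes as $1,\dots,d$. Fix $1<k<d$, and put $\omega=\omega_{[1,k-1]}$ and $\tilde\omega=\omega_{[k+1,d]}$. Theorem IV.3, (IV.2), and (IV.3) give, for $j\in\{k-1,k\}$,
$$P_j\asymp|\omega|,\quad\tilde P_j\asymp|\tilde\omega|,\quad G_{j1}\asymp|\omega|^{-1},\quad G_{jd}\asymp|\tilde\omega|^{-1},\quad G_{1d}\asymp|\omega\tilde\omega|^{-1}.\tag{IV.8}$$
For vector polynomials $f,q$ of degree at most $k-1$ and $\tilde f,\tilde q$ of degree at most $d-k$, define the residuals
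$$r=G_{11}f-q-G_{1d}\tilde f,\qquad\tilde r=G_{dd}\tilde f-\tilde q-G_{d1}f.\tag{IV.9}$$
These involve only the corner blocks of $G$. By (IV.3) and (IV.4), they vanish on the columns of $(P_k,N_k,\tilde P_k,\tilde N_k)$. We represent $f/\omega$, $q/\omega$, $\tilde f/\tilde\omega$, and $\tilde q/\tilde\omega$ by their coefficients in (IV.7), where only simple poles occur. The next lemma shows that fixing the leading coefficient of $f$ determines the solution stably.

**Lemma IV.4.** *Suppose that $\deg f\le k-2$, and that $\|r/\omega\|\le1$ and $\|\tilde r/\tilde\omega\|\le1$ at the sample points. Then all the coefficients are $\lesssim1$. The same holds for $J=T$ and $k=m+1$, with $\tilde f,\tilde q,\tilde r$ omitted.*

*Proof.* The matrices $G_{1d}^{-1}$ and $G_{1d}^{-1}G_{11}=\tilde P_1$ are polynomials of degree at most $d$. Hence $G_{1d}^{-1}r/(\omega_I\omega)$ has the form (IV.7). Since $\omega_IG_{1d}\asymp1$, the bound at the samples gives $\|r\|\lesssim|\omega|$ on all of $\mathcal D$. Similarly, $\|\tilde r\|\lesssim|\tilde\omega|$.

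Define a vector $y$ by $f=\sum_{j<k}P_jy_j$ and $\tilde f=-\sum_{j\ge k}\tilde P_jy_j$. Put $v=Gy$ and $E=[E_1,E_d]$. By (IV.3) and (IV.4), $E^Tv$ differs from $\binom r{-\tilde r}$ by a polynomial. We will recover $v$ from this boundary information using
$$\hat G=(z-J+\mathrm iEE^T)^{-1}.$$

We first bound $\hat G$. For real $t$ and a unit vector $x$, the part of $x$ outside the coordinate of the nearest $\lambda_i$ has norm at most $2\|(t-\Lambda)x\|/g$. Since $\|w_i\|\ge g^2/2$, it follows that
$$\|(t-\Lambda)x\|+\|W^Tx\|\ge\sigma:=g^3/8.$$
Rewrite this in the basis of $T$, and apply it to a unit vector $x$ supported on $I$. With $\theta=\|(t-J+\mathrm iEE^T)x\|$, we obtain $\sigma\le\theta+3\|E^Tx\|$. The imaginary part of $x^*(t-J+\mathrm iEE^T)x$ gives $\|E^Tx\|^2\le\theta$. Thus $\theta\ge\sigma^2/16\ge2\rho$. So $\hat G$ is analytic, with norm $\lesssim1$, on and inside the inner boundary $\mathcal C$ of $\mathcal D$.

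The identity $G=\hat G+\mathrm i\hat GEE^TG$ shows that $v-\mathrm i\hat GE\binom r{-\tilde r}$ is analytic inside $\mathcal C$. The function $v$ is analytic outside $\mathcal C$ and vanishes at infinity. So at each sample point $z$,
$$v(z)=\frac1{2\pi}\oint_{\mathcal C}\hat G(\zeta)E\binom{r(\zeta)}{-\tilde r(\zeta)}\frac{d\zeta}{z-\zeta}.$$
We have $\hat GE=GEZ$, where
$$Z=(I+\mathrm iE^TGE)^{-1}=I-\mathrm iE^T\hat GE,\qquad\|Z\|\lesssim1\ \text{ on }\mathcal C.$$
With $S=\operatorname{diag}(I,-I)$, the commutator identity $[Z,S]=-Z[Z^{-1},S]Z$ shows that the off-diagonal blocks of $Z$ have norm $\lesssim\|G_{1d}\|$. As $|\omega|,|\tilde\omega|\gtrsim1$, the two blocks of $Z\binom r{-\tilde r}$ have norms $\lesssim|\omega|$ and $\lesssim|\tilde\omega|$. By (IV.8), block rows $k-1$ and $k$ of $GE$ cancel these factors. Hence $\|v_{k-1}\|,\|v_k\|\lesssim1$ at the samples.

Multiplying $y=(z-J)v$ by the polynomials, and using (IV.2) and its mirror image, gives
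$$f=P_kC_{k-1}v_{k-1}-P_{k-1}C_{k-1}^Tv_k,\qquad\tilde f=\tilde P_kC_{k-1}v_{k-1}-\tilde P_{k-1}C_{k-1}^Tv_k.$$
So $f/\omega$ and $\tilde f/\tilde\omega$ have norm $\lesssim1$ at the samples. By (IV.9), so do $q/\omega$ and $\tilde q/\tilde\omega$. This bounds all the coefficients.

For $J=T$ and $k=m+1$, repeat the argument with $E=E_1$. It bounds $v_m$, and $f=G_{m1}^{-1}v_m$. ∎

The *boundary data* of $I=[s,t]$ are the values of $G^I_{ss}$, $G^I_{tt}$, and $\omega_IG^I_{ts}$ at its sample points and at $2\ell$ equally spaced points of the circle $|z|=2$. All these matrices are $\asymp1$.

**Lemma IV.5.** *Let $\eta\ge2^{-\ell}$ be below a suitable threshold $2^{-L^{O(1)}}$.*

*(a) Suppose the boundary data of an interval of $d\ge2$ blocks are known to within $\eta$. A computation of shape $(dh,h)$ gives the boundary data of its two halves and the block of $T$ coupling them, with error $\lesssim\eta$. It changes bases only within blocks interior to the interval.*

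*(b) From $(\Lambda,W)$, a computation of shape $(n,h)$ gives the boundary data of $[1,m]$ with error $\lesssim2^{-\ell}$. It changes the basis only within block $m$.*

*Proof.* (a) We first obtain $(P_k,N_k,\tilde P_k,\tilde N_k)$ at all the data points, for any given $k$. For $k=1$ or $k=d$, they follow directly from (IV.3) and (IV.4).

For other $k$, set the constant coefficient of $f/\omega$ to $I$, and solve $r/\omega=\tilde r/\tilde\omega=0$ at the samples by least squares. The matrix has the form required by Lemma III.3. Its entries are $\lesssim1$ by (IV.8), and its smallest singular value is $\gtrsim1$ by Lemma IV.4. With exact data, the system is consistent and has the solution
$$(f,q,\tilde f,\tilde q)=(P_k,N_k,\tilde P_k,\tilde N_k)X,\qquad X^{-1}=(P_k/\omega)(\infty)\asymp1.$$
The computed solution therefore has error $\lesssim\eta$. We take its real part and evaluate it by Lemma III.2.

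By (IV.3), $\tilde f^TG_{d1}f=X^TG_{kk}X$. Its coefficient of $z^{-1}$ at infinity is $X^TX$, and the trapezoidal rule on $|z|=2$ gives this coefficient with error $\lesssim\eta$. Multiply the solution by $(X^TX)^{-1/2}$. This replaces $X$ by an orthogonal matrix, which we absorb into the basis of block $k$.

Carry this out for the indices $k=\lfloor d/2\rfloor$ and $k+1$. Then $C_k$ is the coefficient of $z^{-2}$ in $G_{k+1,k}=\tilde P_{k+1}^TG_{d1}P_k$. The resolvent $G'$ of the left half satisfies
$$G'_{k1}=(P_{k+1}C_k)^{-1},\qquad G'_{kk}=G'_{k1}P_k,\qquad G'_{11}=N_{k+1}P_{k+1}^{-1}.$$
The first two identities are (IV.2). For the third, $G'_{11}P_{k+1}$ is a polynomial, by (IV.3) applied to the left half. Since $G_{11}-G'_{11}=O(z^{-2k-1})$, it is the polynomial part of $G_{11}P_{k+1}$, which is $N_{k+1}$. The right half is symmetric.

In all these formulas we store polynomials divided by their scalar factors $\omega$. The ratios of scalar factors that remain are $\lesssim1$ by Lemma IV.2. We compute them through their logarithms, using Lemma III.2. Every matrix that we invert here is then $\asymp1$, which gives the error bound.

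(b) Evaluate $G_{11}=W^T(z-\Lambda)^{-1}W$ by Lemma III.2. Solve $(G_{11}f-q)/\omega=0$ at the samples, with $k=m+1$ and $(f/\omega)(\infty)=I$. This gives $f=G_{m1}^{-1}X$ with $X\asymp1$.

Next solve $(G_{11}f_2-q_2)/\omega=f^{-T}/\omega$ with $\deg f_2<m$. This system has the same matrix, and by (IV.4) it gives $f_2=P_mX^{-T}$. We now know
$$f^{-1}=X^{-1}G_{m1},\qquad f^{-1}f_2=X^{-1}G_{mm}X^{-T}.$$
The $z^{-1}$ coefficient of the second function is $M=X^{-1}X^{-T}$. Since $M^{-1/2}X^{-1}$ is orthogonal, normalizing by $M^{-1/2}$ gives the required data. Errors are bounded as in (a). ∎

### D. Complete Algorithm

Algorithm IV.1 assembles these steps. Its last two lines make the subdiagonal blocks triangular, which lowers the band-width from $2h-1$ to $h$. This would ordinarily take a sequential chain of QR factorizations. Theorem IV.3 allows them to be done independently.

> **Algorithm IV.1:** $[B]\gets\text{Band-to-Band}(A,V,\epsilon)$
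>
> 1. Compute $(\Lambda_0,W_0)$ by Lemma III.5 and perturb them as in (IV.1).
> 2. Order the nodes $\xi_1,\dots,\xi_m$ by Lemma IV.2.
> 3. Compute the boundary data of $[1,m]$ by Lemma IV.5(b).
> 4. Split all intervals concurrently by Lemma IV.5(a), until only single blocks remain. Record each $C_k$.
> 5. Set $T_{jj}=2I-G^{[j,j]}(2)^{-1}$ for each $j$.
> 6. Form the products $C_{j-1}\cdots C_1$, up to positive scalars, by parallel prefix. Factor each as $U_jR_j$, with $U_1=I$.
> 7. Return the entries within band-width $h$ of $\operatorname{diag}(U_j)^T\,T\operatorname{diag}(U_j)$.

**Theorem IV.6.** *Let $A$ be a real symmetric $n\times n$ matrix of band-width at most $b<n$. Let $h\le b$ divide $n$, let $V$ be $n\times h$ with orthonormal columns, and let $0<\epsilon<1/2$. With probability at least $1-\epsilon$, Algorithm IV.1 returns a symmetric $B$ of band-width $h$ that satisfies (I.1). For any $p\le n$ and $\delta\in[1/2,2/3]$, with $\hat p=\max(1,pb/n)$, it uses $\tilde O(\frac{nb}p\hat p^{\,2\delta-1})$ memory per processor and BSP time*
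$$\tilde O\Big(\gamma\cdot\frac{nb^2}{p}+\beta\cdot\frac{nb}{p}\,\hat p^{\,1-\delta}+\alpha\cdot\hat p^{\,2-3\delta}\Big).$$

*Proof.* Line 4 has $O(\log m)$ levels. Each amplifies errors by at most $2^{L^{O(1)}}$, with an exponent independent of $\ell$. Hence some $\ell=L^{O(1)}$ keeps all errors below the threshold of Lemma IV.5 and gives $T$ to any prescribed accuracy $2^{-L^{O(1)}}$.

A product $C_t\cdots C_s$ is the leading coefficient at infinity of $G^{[s,t+1]}_{t+1,s}$. By Theorem IV.3, its condition number is $\lesssim1$. In line 6, divide every partial product by its Frobenius norm. The rounding observation of Section II and Lemma III.1(a) then apply. The block $U_{j+1}^TC_jU_j$ is a multiple of $R_{j+1}R_j^{-1}$, so it is upper triangular. The entries discarded in line 7 are therefore only rounding errors. Absorbing all changes of basis into $Q_0$, we have $\|Q_0^T\Lambda Q_0-B\|\le g$ with $Q_0=[W,*]$.

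It remains to account for the perturbation. Let $U$ be as in Lemma III.5, and put $Y=U^TV$. Then $\|Y-W\|=O(\sqrt g)$ and $\|U^TAU-\Lambda\|=O(ng)$. Let $R$ be the polar factor of
$$YW^T+(I-YY^T)(I-WW^T).$$
It satisfies $RW=Y$ and $\|R-I\|=O(\sqrt g)$. Thus $Q=URQ_0$ begins with $V$, and
$$\|Q^TAQ-B\|=O(\sqrt g+ng).$$
Since $\|A\|\ge1/(2\sqrt n)$, this is at most $\epsilon\|A\|$ once the constant $c$ in $g=2^{-cL}$ is large enough. The failure probability is $O(n^2g)$, plus that of the $\tilde O(n)$ calls to randomized building blocks. For large enough $c$ and $\ell$, the total is below $\epsilon$.

Line 1 has shape $(n,b)$, and all the remaining lines together have shape $(n,h)$. Lemma II.1 gives the cost. ∎

**Corollary IV.7.** *Suppose $b\times b$ integer matrices can be multiplied by a bilinear algorithm in $O(b^{\omega_0})$ operations. Under the hypotheses of Theorem IV.6, problem (I.1) can be solved with probability at least $1-\epsilon$ in $\tilde O(nb^{\omega_0-1})$ bit operations. The inverse eigenvalue problem for band-width $h$ dividing $n$ can be solved with the same guarantee in $\tilde O(nh^{\omega_0-1})$ bit operations.*

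*Proof.* Perform the fixed-point products of each round exactly with the fast algorithm, then round. For the second statement, take $A$ diagonal and $b=h$. ∎

## V. Conclusion

Table I compares the cost of halving the band-width. The last row also applies to a reduction to any smaller band-width that divides $n$.

| Algorithm | Computation ($\gamma$) | Communication ($\beta$) | Supersteps ($\alpha$) |
|---|---|---|---|
| CA-SBR [4], $b\le n/p$ | $n^2b/p$ | $nb$ | $p$ |
| 2.5D band-to-band [1], $b\ge n/p$ | $n^2b/p$ | $(n^2/p)\,\hat p^{\,1-\delta}$ | $(n/b)\,\hat p^{\,\delta}$ |
| Theorem IV.6 | $nb^2/p$ | $(nb/p)\,\hat p^{\,1-\delta}$ | $\hat p^{\,2-3\delta}$ |

*Table I. Costs up to factors polylogarithmic in $n/\epsilon$, for $p\le n$, $\hat p=\max(1,pb/n)$, and $\delta\in[1/2,2/3]$.*

Neither the quadratic work nor the $n^2$ product of communication and synchronization is inherent in band reduction. When $b\le n/p$, each processor needs to communicate only a polylogarithmic multiple of its share of the input, in polylogarithmically many supersteps.

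The result is asymptotic. The algorithm is randomized, uses extended precision, and hides high powers of $L$, and we have not implemented it. It also computes the eigenvalues along the way, so a user who wants only those should stop after Lemma III.5. The remaining steps serve applications that need the band matrix itself, such as block Gauss quadrature and matrix orthogonal polynomials. We do not know whether the same costs can be reached deterministically, or with a working precision of $\log_2(1/\epsilon)+O(\log n)$ bits.
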